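# How Much Counting Does Weisfeiler–Leman Need? A Smoothed Analysis for Generalized Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that very crude variants of the Weisfeiler–Leman algorithm identify *every* graph up to isomorphism, with high probability, once each pair of nodes is flipped with a small probability $p$. First, exact counting can be replaced by any generalized quantifiers that detect singletons and have no long runs of indistinguishable counts. Parity alone works as soon as $np-\log n\to\infty$, which is optimal even for exact counting. This yields a classification of the cardinality quantifiers that succeed under polylogarithmic noise. Second, if nodes start with their degrees, rounded to multiples of $r$, then no further counting is needed once $np/(r^2\log n)\to\infty$. This condition is necessary for $r\le n^{1/2-\varepsilon}$. With exact degrees and $\log^2 n\le np\le \sqrt n$, the number of rounds needed is $\Theta(\log n/\log np)$.

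## 1 Introduction

The Weisfeiler–Leman algorithm (WL) repeatedly counts the neighbours of each colour, and it bounds the distinguishing power of message-passing neural networks [18]. Jaakkola, Janhunen, Kuusisto, Ortiz, Selin and Šimkus [11] ask how much of this counting is necessary. They define a variant $\mathcal Q$-WL for every set $\mathcal Q$ of generalized quantifiers, characterize it by a logic and a game, and classify graphs using tables of colour frequencies. In the worst case, their cruder variants are much weaker than WL. Their characterization does not say how robust this loss is.

In this paper, we show that a little noise removes the loss entirely. We use smoothed analysis [17]: an adversary chooses a graph, and each pair of nodes is then flipped with probability $p$. We prove that it suffices either to keep one bit of every count, or to count once and never again. In both cases every node gets its own colour, and the table determines the graph.

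The closest earlier result is due to Anastos, Kwan and Moore [1], who improved on Gaudio, Rácz and Sridhar [7]. They prove that WL with *exact* counting separates all nodes of any perturbed graph when $np\ge(1+\varepsilon)\log n$. Cruder refinements have been analysed on purely random graphs. Modular counting suffices on $G(n,1/2)$; see [4, 9, 2]. Babai, Erdős and Selkow [3] use only degrees and adjacency to nodes of high degree. Rybicki, Verbitsky and Zhukovskii [14] show that the *set* of neighbouring degrees identifies each node of $G(n,p)$ for $n^{\varepsilon-1}\le p\le1/2$. To our knowledge, neither kind of refinement was known to succeed on arbitrary perturbed graphs.

**Our results are the following.**

1. A general condition on $\mathcal Q$ under which $\mathcal Q$-WL identifies every perturbed graph without initial labels (Theorem 4). The case of parity already implies the above theorem of [1]. For cardinality quantifiers that detect singletons, the condition gives an exact classification at polylogarithmic noise (Corollary 5).
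2. With degree labels, even rounded ones, *every* variant that contains the existential quantifier identifies every perturbed graph (Theorem 6).
3. Matching lower bounds on the noise and the number of rounds in the second result (Theorem 7).

## 2 Preliminaries

### 2.1 Quantifiers, colourings and tables

Graphs are simple and undirected, with node set $V=\{1,\dots,n\}$. We write $\deg_A(v)$ for the number of neighbours of $v$ in $A$. Logarithms are natural.

A **generalized quantifier** sees only the size $D$ of a neighbourhood and the size $k$ of a subset of it. We therefore treat it as a set of pairs $(D,k)$ with $0\le k\le D$. It is a **cardinality quantifier** if membership depends only on $k$. Given a set $\mathcal Q$ of quantifiers, put
$$h(D,k):=\{Q\in\mathcal Q\mid (D,k)\in Q\},\qquad h_A(v):=h(\deg v,\deg_A v).$$

The algorithm **$\mathcal Q$-WL** [11] starts from an initial labelling. In each round, two nodes $u,v$ of the same colour stay together if and only if $h_A(u)=h_A(v)$ for every union $A$ of colour classes. The process ends in a **stable** colouring. A colouring is **discrete** if all its classes are singletons. The **table of depth $t$** records the frequency of each colour after $t$ rounds. Two graphs are compared by running the algorithm on their disjoint union.

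We say that $\mathcal Q$ **detects singletons** if some $Q\in\mathcal Q$ contains all pairs $(D,1)$ and no pair $(D,0)$. Every node then learns whether it is adjacent to a given uniquely coloured node.

**Example 1.** Full WL uses all the quantifiers $\exists^{\ge k}$. Plain WL uses only $\exists=\exists^{\ge1}$, and Majority WL adds $\{(D,k)\mid k>D/2\}$ to it. **Parity WL** uses only $\{(D,k)\mid k\text{ is odd}\}$. All four detect singletons.

**Proposition 2.** *Suppose that $\mathcal Q$ detects singletons and that the colouring of $G$ is discrete after $t$ rounds. Then every graph with the same table of depth $t+1$ is isomorphic to $G$.*

*Proof.* The tables of depth $t$ also agree, so each colour of round $t$ occurs exactly once in each graph. Match the nodes by their colours in round $t+1$. Matched nodes are adjacent to the same colours of round $t$, so the matching is an isomorphism. ∎

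### 2.2 Smooth random graphs

Let $0<p\le1/2$. A random graph is **$p$-smooth** if its edges are independent and each has probability in $[p,1-p]$. It is then also $p'$-smooth for all $p'\le p$. Such a graph can be generated in either of two ways.

- **(S1)** Choose a graph $G_0$ from a suitable distribution. Take its symmetric difference with an independent **noise graph** $H\sim G(n,p)$.
- **(S2)** Declare each pair **free** with probability $2p$. Decide free pairs by fair coins and the other pairs by suitably biased coins, all independently.

When using (S1) we condition on $G_0$. In particular, $G_0\triangle G(n,p)$ is $p$-smooth for every fixed $G_0$. **With high probability** (whp) means with probability tending to 1, uniformly over all $p$-smooth distributions.

For a sum $X$ of independent Bernoulli variables with mean $\mu$, we use the Chernoff bounds
$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[|X-\mu|\ge a]\le2e^{-a^2/(2\mu+a)},$$
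and $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\mu$. We also use the standard facts that $X$ is unimodal and that each value has probability at most $(\operatorname{Var}X)^{-1/2}$. Finally, disjoint classes of size at least two that cover $x$ nodes contain at least $x/3$ disjoint pairs.

## 3 Weisfeiler–Leman with Lossy Counting

We say that $\mathcal Q$ has **resolution** $r\ge1$ on $n$ nodes if $h$ is non-constant on every sequence
$$(D,k),(D,k+1),\dots,(D,k+r)\qquad\text{and}\qquad(k,k),(k+1,k+1),\dots,(k+r,k+r)$$
of admissible pairs with entries below $n$. For cardinality quantifiers the two conditions coincide. The least resolution is then $r_{\mathcal Q}(n)$, the largest number of consecutive counts below $n$ that $\mathcal Q$ cannot tell apart.

**Example 3.** Parity WL has resolution 1. Rounding all counts down to multiples of $r$ gives resolution $r$. So does the single test "is the count divisible by $r$?" for $r\ge2$. No monotonicity, periodicity or computability is required in general.

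**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mathcal Q$ detect singletons and have resolution $r=r(n)$, and suppose that*
$$np-\log n\to\infty\qquad\text{and}\qquad np\ge Cr^4.$$
*Then, on every $p$-smooth graph, $\mathcal Q$-WL started from the constant labelling whp reaches a discrete colouring.*

*Proof sketch.* Switching edges along 4-cycles shows that the algorithm produces many large classes. It then tests all unions of these classes. The neighbourhoods that give the same answers to all these tests behave like a family of VC-dimension below $r$, so the Sauer–Shelah lemma shows that the tests reveal most of the noise. This separates 99% of the nodes, and these separate the rest. The full proof is in Appendix A. ∎

The plan of first producing many large classes, with the help of switchings, also appears in the work of Isaev et al. [10] on exact counting in random regular graphs.

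The first hypothesis is necessary even for Full WL. Without it, $G(n,p)$ has two isolated nodes with probability not tending to zero [6]. Thus all singleton-detecting variants of resolution $o((\log n)^{1/4})$ have *exactly the same* noise threshold as Full WL.

**Corollary 5.** *Let $\mathcal Q$ be any set of cardinality quantifiers that detects singletons. The following are equivalent.*

1. *For some constant $c$ and $p=(\log n)^c/n$, the algorithm $\mathcal Q$-WL started from the constant labelling whp reaches a discrete colouring on every $p$-smooth graph.*
2. *$r_{\mathcal Q}(n)\le(\log n)^{O(1)}$.*

*Proof.* Theorem 4 shows that 2 implies 1. If 2 fails, then for every $c$ we have $r:=r_{\mathcal Q}(n)\ge20\max(np,\log n)$ for infinitely many $n$. For such $n$, take a run of $r$ indistinguishable counts. Let $G_0$ be a regular graph whose degree is an even number within 1 of the midpoint of the run. With probability at least $1-n2^{-r/3}$, all degrees of $H$ are below $r/3$. All degrees of $G_0\triangle H$ then lie in the run, so the constant colouring is stable. ∎

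## 4 Weisfeiler–Leman with No Counting Beyond Degrees

Plain WL and Majority WL have very poor resolution. However, on unlabelled datasets they are run with degrees as initial labels [11]. Plain WL with degree labels is also the set-broadcast model of distributed computing [8, 14].

A labelling has **precision** $r$, a positive integer, if nodes whose degrees differ by at least $r$ have different labels. An example is $v\mapsto\lfloor\deg(v)/r\rfloor$. Put
$$\kappa:=\frac1r\sqrt{\frac{np}{\log n}}.$$

**Theorem 6.** *There are absolute constants $c,C>0$ such that, if $\kappa\ge C$, every $p$-smooth graph has the following property with probability at least $1-e^{-c\kappa}-C/n$. For every $\mathcal Q$ that detects singletons and every initial labelling of precision $r$, the colouring of $\mathcal Q$-WL is discrete after at most $C\log n/\log\kappa$ rounds.*

*Proof sketch.* A set of uniquely coloured nodes divides the other nodes into cells by adjacency. In each cell, the nodes of highest degree tend to have unique labels, which gives a larger set of uniquely coloured nodes. The difficulty is that the same degrees are reused in every round. We show that a graph with many near-ties can be changed into many graphs of comparable probability, and that each change can be recovered from a short description. The full proof is in Appendix B. ∎

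The first step of this process is the algorithm of [3]. The treatment of ties is inspired by the isolation lemma [13] and by the gap and witness arguments of smoothed analysis [5, 12].

The bounds cannot be improved, even by allowing counting up to a constant. Let $\mathcal Q_b:=\{\exists^{\ge1},\dots,\exists^{\ge b}\}$.

**Theorem 7.** *Fix $b\ge1$ and $\varepsilon>0$. Run $\mathcal Q_b$-WL on the complement of $G(n,p)$ with initial labels $\lfloor\deg(v)/r\rfloor$.*

1. *Suppose that $r\le n^{1/2-\varepsilon}$ and $np=Kr^2\log n$ for a constant $K\ge1000$. Then, with probability bounded away from zero, the initial colouring is stable and not discrete.*
2. *Suppose that $np\ge\log n$. Then whp, for all $t$, there are at most $(7np)^{2t+1}$ colours after $t$ rounds.*

The proof is in Appendix C. Part 1 uses the classical Poisson analysis of extreme degrees [6, Chapter 3].

Since $K$ can be arbitrarily large, for $r\le n^{1/2-\varepsilon}$ Plain WL with rounded degrees succeeds whp on all $p$-smooth graphs **if and only if** $\kappa\to\infty$. For $r=1$ and $\log^2n\le np\le\sqrt n$, it needs $\Theta(\log n/\log np)$ rounds in the worst case. Full WL needs only three rounds on the graphs of Theorem 7 in this range [7].

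## 5 Conclusion

We proved that the advantage of exact counting in distinguishing graphs disappears under mild noise, whatever the underlying graph. One parity bit per count attains the optimal noise threshold. With degree labels, the existential quantifier needs more noise by an arbitrarily slowly growing factor, and it pays mainly in depth. By Proposition 2, the resulting table determines every isomorphism-invariant property of the graph.

**Limitations.** **1. Resolution.** For large resolution $r$, our general bounds on $np$ range from order $r$ (necessary for cardinality quantifiers) to order $r^4$ (sufficient). We leave the correct exponent open, as well as the optimal number of rounds in Theorem 4. **2. Learning.** The results concern the information in a table and say nothing about generalization. **3. Noise.** Every pair of nodes must carry some noise, and the constants are not optimized.

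## A Proof of Theorem 4

Fix $L:=10^6$ and a large integer $C_1$, and let $C$ be large in terms of $C_1$. After replacing $p$ by $\min(p,1/L)$ and adjusting $C$, we may assume that $p\le1/L$. Put
$$d:=np,\qquad J_0:=C_1r,\qquad\sigma:=\frac{n}{80rJ_0}.$$
Then $r\le d^{1/4}$ and $p\sigma\ge Cr^2/(80C_1)\ge1$. Throughout, $n$ is large.

A set is **definable** if it is a union of stable colour classes. If $A$ is definable, then so are the level sets of $h_A$. We prove the theorem via five lemmas.

**Lemma 8.** *Let $Z_1,\dots,Z_s$ be independent, where $s\ge n/(10J_0)$. Suppose that each is an integer plus a sum of independent Bernoulli variables and has variance at least $64r^2$. Let $f_i$ be non-constant on any $r+1$ consecutive points of the support of $Z_i$, and let the $f_i$ take at most $n^2$ values in total. Then, with probability $1-e^{-\Omega(\sqrt n)}$, for every $x$ at least $\sigma$ indices $i$ satisfy $f_i(Z_i)\ne x$.*

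*Proof.* Working outwards from a mode of $Z_i$, cut the integers above it into blocks of length $r+1$, and do the same with the remaining integers. The two innermost blocks have total probability at most $2(r+1)/(8r)\le1/2$.

Let $B'$ be any other block of positive probability, and let $B$ be the adjacent block nearer the mode. Then $B$ lies in the support, so it contains some $z$ with $f_i(z)\neq x$. By unimodality, $\Pr[Z_i=z]\ge\Pr[Z_i\in B']/(r+1)$. Summing over $B'$ gives $\Pr[f_i(Z_i)\ne x]\ge1/(4r)$.

By the Chernoff bound and a union bound over $x$, the conclusion fails with probability at most $n^2e^{-s/(32r)}=e^{-\Omega(\sqrt n)}$. ∎

**Lemma 9.** *Whp there are $J_0$ disjoint definable sets of size at least $\sigma$.*

*Proof.* Use (S1). We construct partitions $\mathcal P_t$ into $t$ definable classes, starting with $\mathcal P_1=\{V\}$ and $Y_1=V$. In step $t<J_0$, take a largest class $X_t$ of $\mathcal P_t$. Split it as evenly as possible into two unions $Y_{t+1},Z_{t+1}$ of level sets of $h_{Y_t}$ on $X_t$. Ties are broken by a fixed rule depending only on the sets involved. The step succeeds if both parts have size at least $\sigma$.

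For success, it suffices that every value of $h_{Y_t}$ is avoided by at least $\sigma$ nodes of $X_t$. Indeed, $|X_t|/3\ge\sigma$. If some level set has at least $|X_t|/3$ nodes, it can serve as one part. Otherwise a minimal union of level sets with at least $|X_t|/3$ nodes can.

For step 1, condition on the edges among the first $\lfloor n/2\rfloor$ nodes. Their degrees are then independent and have variance at least $d/4$. Lemma 8 applies with $f_i(k)=h(k,k)$.

For the later steps, first fix a triple $(X,Y,Z)$ with $|X|\ge n/J_0$ and $|Y|,|Z|\ge\sigma$, where $Y\cap Z=\emptyset$ and $X$ either equals one of $Y,Z$ or is disjoint from both. Let $W$ consist of the first $\lfloor|X|/2\rfloor$ nodes of $X$. Both $Y\setminus W$ and $Z\setminus W$ have at least $\sigma/2$ nodes.

Take any five nodes of $W$. For each $(y,z)\in(Y\setminus W)\times(Z\setminus W)$, two of them have the same $G_0$-adjacency to $y$ and to $z$. Hence some two of them agree on at least a tenth of $Y\setminus W$ and a tenth of $Z\setminus W$. Greedily, we can therefore fix $s:=\lceil n/(5J_0)\rceil$ disjoint pairs $(v_i,v_i')$ in $W$ that agree in $G_0$ on sets $Y^i\subseteq Y\setminus W$ and $Z^i\subseteq Z\setminus W$ of size at least $\sigma/20$.

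Call a node of $Y^i\cup Z^i$ **movable** for pair $i$ if it is adjacent in $G$ to exactly one of $v_i,v_i'$. This has probability $2p(1-p)\ge p$, and the two possibilities are equally likely. Couple the $j$th movable node $y$ of $Y^i$ with the $j$th movable node $z$ of $Z^i$, whenever both exist. The couple is a **switch** if $v_i$ is adjacent to exactly one of $y,z$. Pair $i$ is **rich** if it has at least $256r^2$ switches.

By three applications of the Chernoff bound, a pair has at least $p\sigma/160\ge256r^2$ switches except with probability $3e^{-p\sigma/640}$. Different pairs are independent, and $p\sigma s\ge Cn/(400C_1^2)$. So the probability that fewer than $s/2$ pairs are rich is at most
$$2^s\bigl(3e^{-p\sigma/640}\bigr)^{s/2}\le16^{-n}.$$
There are at most $8^n$ triples, so whp every triple has at least $s/2$ rich pairs.

Now let $t\ge2$, and fix a successful outcome of the first $t-1$ steps. This determines $(X,Y,Z)=(X_t,Y_t,Z_t)$. Let $\mathcal E$ be the set of graphs that have this outcome and at least $s/2$ rich pairs for this triple.

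To **toggle** a switch, complement the four pairs between $\{v_i,v_i'\}$ and $\{y,z\}$. This preserves the movable nodes and the switches. It preserves the probability of the graph, because $v_i$ and $v_i'$ agree in $G_0$ on $y$ and $z$. It also preserves the number of neighbours of every node in every class of $\mathcal P_{t-1}$, because $v_i,v_i'$ lie in one such class and so do $y,z$. Hence it preserves the first $t-1$ steps, and therefore $\mathcal E$.

Distinct switches use disjoint sets of node pairs. So $\mathcal E$ splits into orbits under toggling, and within an orbit the switches are independent fair coins. There $\deg v_i$ is constant, while the variables $\deg_Yv_i$ are independent shifted binomials. For rich pairs their variance is at least $64r^2$. Apply Lemma 8 with $f_i(k)=h(\deg v_i,k)$. Given $\mathcal E$, step $t$ fails with probability $e^{-\Omega(\sqrt n)}$. Summing over the disjoint events $\mathcal E$ and then over $t$ proves the lemma. ∎

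Given disjoint sets $A_1,\dots,A_J$, the **profile** of $v$ is the list of the values $h_A(v)$ for all unions $A$ of these sets.

**Lemma 10.** *Fix disjoint sets $A_1,\dots,A_J$ with $J\ge r$, and fix $s$ disjoint pairs of nodes with union $W$. Put*
$$\pi_i:=1-(1-2p)^{|A_i\setminus W|},\qquad\Phi:=(J+1)(eJ/r)^r.$$
*The probability that the two profiles agree in every pair is at most $\bigl(\Phi\, e^{-0.58\sum_i\pi_i}\bigr)^s$.*

*Proof.* Use (S2), and condition on the edges inside $W$. The profiles of the nodes of $W$ are then independent, so it suffices to treat one pair $u,v$.

Reveal which pairs are free. For each $i$, select one free pair between $v$ and $A_i\setminus W$ if there is one. Let $F_v$ be the number of selected pairs, and reveal all other adjacencies of $v$. What remains is a uniformly random vector in $\{0,1\}^{F_v}$.

Consider the vectors that give $v$ a particular degree $D$ and a particular profile. Suppose that they realize all $2^r$ patterns on some $r$ coordinates, and let $A$ be the union of the corresponding sets $A_i$. Then $\deg_Av$ takes $r+1$ consecutive values while $h(D,\deg_Av)$ stays constant. This contradicts the resolution.

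The Sauer–Shelah lemma [15, 16] states that a subset of $\{0,1\}^F$ that realizes all patterns on no $r$ coordinates has at most $\sum_{i<r}\binom Fi$ elements. Here this is at most $(eJ/r)^r$, and there are at most $J+1$ possible degrees. So every profile has conditional probability at most $\Phi2^{-F_v}$.

The same holds independently for $u$. The profiles therefore agree with conditional probability at most $\Phi2^{-\max(F_u,F_v)}\le\Phi2^{-(F_u+F_v)/2}$. Finally,
$$\mathbb E\,2^{-(F_u+F_v)/2}=\prod_i\bigl(1-(1-2^{-1/2})\pi_i\bigr)^2\le e^{-0.58\sum_i\pi_i}.\qquad∎$$

**Lemma 11.** *Whp at most $n/100$ nodes share their stable colour with another node.*

*Proof.* We first show that the following holds whp.

$(*)$ For every $J$ with $J_0\le J\le d/1000$ and all disjoint sets $A_1,\dots,A_J$ of size at least $1/p$, the profile classes larger than $n/(LJ)$ cover fewer than $n/100$ nodes.

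Fix the $A_i$ and a family of at most $LJ$ disjoint sets covering at least $n/100$ nodes. There are at most $(LJ+1)^{2n}$ choices. Reserve $\lceil1/p\rceil$ nodes of each $A_i$, at most $n/500$ in total. Since $LJ\le n/1000$, we can fix $\lceil n/300\rceil$ disjoint pairs of unreserved nodes, each pair inside one set of the family.

In Lemma 10 we now have $\pi_i\ge1-e^{-2}$, and $\Phi\le e^{J/4}$ because $J\ge C_1r$. So the profile is constant on every set of the family with probability at most $e^{-Jn/1200}$. As $J\ge C_1$, we have $(LJ+1)^{2n}e^{-Jn/1200}\le e^{-n}$. This proves $(*)$.

If the sets in $(*)$ are definable, then so are the profile classes. By merging small profile classes greedily, we obtain $2J$ disjoint definable sets with sizes between $n/(4J)\ge1/p$ and $n/(3J)$. Start from Lemma 9 and iterate, discarding surplus sets, until $J=\lfloor d/1000\rfloor$. One more application of $(*)$ shows that disjoint definable sets of size at most $0.002/p$ cover at least $0.99n$ nodes. Merge them into $J':=\lceil126d\rceil$ disjoint definable sets, some possibly empty, each of size at most $0.01/p$.

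Now fix any $J'$ disjoint sets $A_i$ of size at most $0.01/p$ that cover at least $0.99n$ nodes. Fix also $s:=\lceil n/300\rceil$ disjoint pairs with union $W$. Then $\pi_i\ge1.98p|A_i\setminus W|$ and $\sum_i|A_i\setminus W|\ge0.98n$. Moreover, $\Phi=e^{o(d)}$ because $r\le d^{1/4}$. By Lemma 10, the profiles agree in all the pairs with probability at most $e^{-1.1ds}$.

There are at most $(n^2/2)^s/s!\le(410n)^s$ choices of pairs. Since $n\le e^d$, the union bound over all sets and pairs is at most
$$(J'+1)^n\bigl(410e^{-0.1d}\bigr)^{n/300}=o(1).$$
So whp there are no $s$ disjoint pairs of equally coloured nodes, and the lemma follows. ∎

**Lemma 12.** *Whp there is no set $U$ with $0<|U|\le n/100$ in which every node has the same neighbours outside $U$ as some other node of $U$.*

*Proof.* Lowering $p$, we may assume that $d\le2\log n$ and still $d-\log n\to\infty$. A set $U$ as described, of size $u$, can be partitioned into pairs and triples whose members agree outside $U$.

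For $j\in\{2,3\}$, any $j$ given nodes have the same adjacency to a further node with probability at most $(1-p)^j+p^j=1-jp(1-p)$. Hence a fixed partitioned set has the required property with probability at most $e^{-up(1-p)(n-u)}$.

The number of choices with $a$ pairs and $b$ triples is at most $n^u/(a!\,b!)\le(2n)^u/\lceil u/3\rceil!$. Summing over $a$ and $b$ gives at most $(9nu^{-1/3})^u$ choices. The total probability is therefore at most
$$\sum_{1\le u\le n/100}\bigl(9ne^{-d}\,e^{pd}\,e^{pu}u^{-1/3}\bigr)^u.$$
Here $pd=o(1)$. The convex function $pu-\frac13\log u$ is at most 1 at both ends of the range, and hence throughout. Since $ne^{-d}\to0$, the sum tends to zero. ∎

To finish, let $U$ be the set of nodes whose stable colour is not unique. By Lemma 11, whp $|U|\le n/100$. Since $\mathcal Q$ detects singletons, nodes of equal stable colour have the same neighbours outside $U$. Lemma 12 now gives $U=\emptyset$, which proves Theorem 4. ∎

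## B Proof of Theorem 6

Use (S1), so that $G=G_0\triangle H$. Put
$$d:=np,\qquad\rho:=\sqrt{d/\log n}=\kappa r,\qquad\Lambda:=d/\rho=\rho\log n,\qquad R:=\lceil\rho\rceil.$$
Let $c_0\le1/48$ be a small absolute constant, fixed at the end of the proof of Lemma 14. Assume that $\kappa$ is large in terms of $c_0$, and let $M$ be a multiple of 4 with $c_0\kappa/2\le M\le c_0\kappa$.

The **cells** of $T\subseteq V$ are the classes of nodes in $V\setminus T$ that have the same neighbours in $T$. For each node $v$, let $E_v$ be the larger of its neighbourhood and its non-neighbourhood in $G_0$. Thus $|E_v|\ge(n-1)/2$.

**Lemma 13.** *With probability $1-O(1/n)$ the following hold, in which case we call $G$ **typical**.*

1. *If $1\le|T|=\tau\le n/\rho$, then any at most $\tau/2$ cells of $T$ miss at least $\min(n,d\tau)/10$ nodes of $V\setminus T$.*
2. *Every $v$ has $p|E_v|\pm3\Lambda$ neighbours in $E_v$ in the graph $H$.*
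3. *Every set $A$ of at most $3n/\rho$ nodes spans at most $9\Lambda|A|$ edges of $H$.*
4. *For every non-empty $T$, at most $12|V\setminus T|\log n/(p|T|)$ nodes lie in cells of size at least two.*

*Proof.* For 1, fix $T$ and at most $\tau/2$ representatives of cells. There are at most $(en/\tau)^{2\tau}$ choices. Reveal the adjacency patterns of the representatives on $T$.

Any other node outside $T$ has its $G_0$-pattern with probability $q:=(1-p)^\tau$. It has each other pattern with probability at most $p(1-p)^{\tau-1}\le(1-q)/\tau$. So it avoids the revealed patterns with probability at least $(1-q)/2\ge\min(1,p\tau)/4$. These events are independent over at least $0.9n$ nodes, so the claim fails with probability at most $e^{-\min(n,d\tau)/40}$. For large $\rho$ this is at most $n^{-2}(en/\tau)^{-2\tau}$.

Statements 2 and 3 follow from the Chernoff bounds and a union bound. In 3, the expected number of edges is at most $1.5\Lambda|A|$.

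For 4, put $u:=|V\setminus T|$ and $s:=\lceil4u\log n/(p|T|)\rceil$. There are at most $n^{2u}$ choices of $T$ together with $s$ disjoint pairs outside it. Each pair lies in one cell with probability at most $(1-p)^{|T|}$, independently of the others. So all of them do with probability at most $n^{-4u}$. Summing over $u\ge1$ shows that, with probability $1-O(n^{-2})$, there are always fewer than $s$ such pairs. ∎

**The growth process.** Order each cell by decreasing degree, breaking ties by node number. A node is **lonely** if its degree differs by at least $r$ from the degree of every other node in its cell. Let $j^*$ be the largest integer with $2M^{j^*}\le n/\rho$. Since $2M\rho\le\rho^2\le n$, we have $j^*\ge1$.

Start with $T_0=\emptyset$. In stage $j=1,\dots,j^*$, give the cells $X$ of $T_{j-1}$ non-negative integer **quotas** satisfying
$$q(X)\le\min(|X|,4M),\qquad\sum_Xq(X)=2M^j.$$
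Use a fixed rule that depends only on $j$ and the partition into cells. The first $q(X)$ nodes of each cell $X$ are the **candidates**. If at least $M^j$ candidates are lonely, let $T_j$ consist of the $M^j$ lonely candidates with the smallest numbers. Otherwise stage $j$ **fails**.

Quotas exist in every typical graph. This is clear for $j=1$. For $j\ge2$, put $\tau=M^{j-1}$. If at least $\tau/2$ cells have size at least $4M$, these cells suffice. Otherwise Lemma 13(1) shows that the smaller cells contain at least $\min(n,d\tau)/10\ge2M^j$ nodes.

**Lemma 14.** *The probability that $G$ is typical and the process fails at stage $j$ is at most $e^{-M^j/4}$.*

*Proof.* Put $t:=M^j$ and $k:=t/4$.

**Step 1: Certificates.** Let $G$ be a typical graph that fails at stage $j$. Let $P:=T_1\cup\dots\cup T_{j-1}$, so that $|P|\le2t/M$. Let $B$ consist of the first $\min(|X|,q(X)+1)$ nodes of each cell $X$ with positive quota, so that $|B|\le4t$.

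More than $t$ candidates are not lonely. The degree of each differs by less than $r$ from that of its predecessor or its successor in the cell. Join consecutive nodes of $B$ in the same cell if their degrees differ by less than $r$. The resulting non-trivial paths cover more than $t$ nodes, so they contain at least $t/3$ disjoint joined pairs.

We have $|B\cup P|\le5t\le3n/\rho$. By Lemma 13(3), at most $t/20$ nodes of $B\cup P$ have more than $1800\Lambda$ neighbours in $B\cup P$ in the graph $H$. Discard the pairs that contain such a node or a node of $P$. For $M\ge60$, at least $k$ pairs remain.

Choose $k$ of them, and write them as $(u_i,v_i)$ with $u_i<v_i$ and $u_1<\dots<u_k$. Let $S$ be their union. The **certificate** of $G$ is
$$w:=\bigl(T_1,\dots,T_{j-1},(u_i,v_i)_{i\le k}\bigr).$$
Fix one certificate for each such $G$, and let $\mathcal B_w$ be the set of graphs with certificate $w$.

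**Step 2: Raising degrees.** Fix $w$ and a vector $a\in\{R,\dots,2R-1\}^k$. For $x\in S$, put $F_x:=E_x\setminus(S\cup P)$. To **raise** a graph, add $R$ new edges from $u_i$ to $F_{u_i}$ and $a_i$ new edges from $v_i$ to $F_{v_i}$, for every $i$. Let $\mathcal A_{w,a}$ be the set of graphs obtainable by raising a member of $\mathcal B_w$. We claim that
$$\Pr[\mathcal B_w]\le C_2^{2k}\Pr[\mathcal A_{w,a}]\tag{1}$$
for an absolute constant $C_2$.

The sets of node pairs $\{x\}\times F_x$, for $x\in S$, are disjoint. Within each, all pairs have the same edge probability, either $p$ or $1-p$. Thus $Z_x:=\deg_{F_x}(x)$ is binomial with $|F_x|\ge n/3$ trials.

For a graph in $\mathcal B_w$, the value $z$ of $Z_x$ is within $O(\Lambda)$ of its mean. This follows from Lemma 13(2), the choice of $S$ and $p|S\cup P|\le3\Lambda$. Within $O(\Lambda)$ of the mean, consecutive binomial probabilities have ratio $1+O(\Lambda/d)=1+O(1/\rho)$. Since $2R\le4\rho=O(\Lambda)$, we get
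$$\Pr[Z_x=z]\le C_2\Pr[Z_x=z+y]\qquad(0\le y\le2R).$$
In particular, raising is possible.

Choose the new edges uniformly at random. This maps the uniform distribution on $z$-subsets of $F_x$ to the uniform distribution on $(z+y)$-subsets. Hence the probability mass that $\mathcal B_w$ sends to any graph $G'$ is at most $C_2^{2k}\Pr[G']$. This proves (1).

**Step 3: Recovering the certificate.** Fix a graph $G'$. We bound the number of pairs $(w,a)$ with $G'\in\mathcal A_{w,a}$.

Suppose that $G'$ arises by raising $G\in\mathcal B_w$. No edge at $P$ was changed. So $T_0,\dots,T_{j-1}$ have the same cells, and hence the same quotas, in both graphs. No degree decreased, and the sum of the degrees increased by at most $6Rk=1.5Rt$.

Order the cells of a given set using the degrees in $G'$. Define the **span** of a set $Y$ as the sum, over the cells meeting $Y$, of the position of the last element of $Y$ in that cell. Among $m$ specified cells, the number of $y$-element sets of span at most $z$ is at most
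$$2^{m+y}\binom{\lfloor z\rfloor}{y}.\tag{2}$$
To see this, list the elements cell by cell. The first factor bounds the choices of cells. The position increments within the cells are $y$ positive integers with sum at most $z$, which gives the second factor.

We recover $T_1,\dots,T_{j-1}$ in order. Given $T_{i-1}$, we know the at most $2M^i$ cells with positive quota. Consider a node that comes no later than some $x\in T_i$ in its cell in $G'$. Either it was a candidate in $G$, or it overtook $x$. In the second case it gained at least $r$ in degree, since $x$ was lonely. So $T_i$ has span at most $2M^i+1.5Rt/r\le4\kappa t$. Writing $i=j-g$ and using (2), the number of possible sequences $T_1,\dots,T_{j-1}$ is at most
$$\prod_{g\ge1}\bigl(32e\kappa M^g\bigr)^{tM^{-g}}=e^{O(t\log\kappa/M)}\le e^t,$$
because $M\ge c_0\kappa/2$ and $\kappa$ is large.

Next we recover $S$ within the cells of $T_{j-1}$. Every node of $S$ gained at least $R$ in degree. So a node outside $B$ that precedes a node of $S$ in $G'$ also gained at least $R$. Thus $S$ has span at most $4t+1.5t\le6t$, and (2) leaves at most $2^{9t}$ choices for $S$.

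Each cell contains at most $4M+1$ nodes of $S$, so there are at most $(4M)^k$ ways to form the pairs. Finally,
$$a_i=R+\bigl(\deg_{G'}v_i-\deg_{G'}u_i\bigr)-\bigl(\deg_Gv_i-\deg_Gu_i\bigr),$$
which leaves fewer than $2r$ values for each $a_i$.

Altogether, $G'$ belongs to at most $(C_3Mr)^k$ of the sets $\mathcal A_{w,a}$, where $C_3:=8e^42^{36}$.

**Step 4: Counting.** Summing (1) over all $w$ and all $R^k$ vectors $a$ gives
$$R^k\sum_w\Pr[\mathcal B_w]\le(C_2^2C_3Mr)^k.$$
We have $Mr/R\le c_0$, and neither $C_2$ nor $C_3$ depends on $c_0$. Choosing $c_0\le1/(eC_2^2C_3)$ gives $\sum_w\Pr[\mathcal B_w]\le e^{-k}$. ∎

By Lemmas 13 and 14, with probability at least $1-2e^{-M/4}-O(1/n)$ the graph is typical and no stage fails. This event does not depend on $\mathcal Q$ or on the labelling. Assume that it holds.

By induction, every node of $T_j$ has a unique colour after $j-1$ rounds. Its initial label separates it from the rest of its cell. Adjacency to the uniquely coloured nodes of $T_{j-1}$ separates it from the other cells.

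By the maximality of $j^*$, we have $p|T_{j^*}|>\rho\log n/(2M)\ge24\log n$. So Lemma 13(4) shows that one round later, at least half of the nodes have unique colours. From then on, apply Lemma 13(4) to the set of all uniquely coloured nodes. In every round, the number of other nodes is multiplied by at most $24/\rho^2$. The total number of rounds is
$$O\bigl(\log n/\log M+\log n/\log\rho\bigr)=O(\log n/\log\kappa).$$
This proves Theorem 6. ∎

## C Proof of Theorem 7

Let $G$ be the complement of $H\sim G(n,p)$, and put $d:=np$.

**Part 1.** Implied constants may depend on $b$, $\varepsilon$ and $K$. Put $\Lambda:=\sqrt{d\log n}\le d/30$, and note that $p\le n^{-\varepsilon}$ for large $n$.

Each label corresponds to an interval $I$ of $r$ consecutive $H$-degrees. Whp all $H$-degrees are within $3\Lambda$ of their mean, so only the $O(\log n)$ intervals meeting this range matter. Let $N_I$ be the size of the class of $I$, and put $\lambda_I:=\mathbb EN_I$.

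Within $4\Lambda$ of $d$, consecutive binomial probabilities have bounded ratio. Take a fixed number of distinct nodes $x_i$ and condition on the edges among them. Their degrees become independent, which gives
$$\Pr[\deg_Hx_i\in I_i\text{ for all }i]=(1+O(p))\prod_i(\lambda_{I_i}/n).\tag{3}$$
In the same way, if the $x_i$ are conditioned to be $H$-adjacent to one further node, this probability is $O(\prod_i\lambda_{I_i}/n)$.

By (3), $\operatorname{Var}N_I\le\lambda_I+O(p)\lambda_I^2$. By (3) and the method of factorial moments, any bounded number of the $N_I$ with bounded means are asymptotically independent Poisson variables.

An interval meeting $[d-\Lambda/2,d+\Lambda/2]$ has $\lambda_I\ge n^{1/5}$, by Stirling's formula. Outside this range, each step away from $d$ multiplies the binomial probability by at most $e^{-\Lambda/(4d)}$. So in both tails the means $\lambda_I$ decay geometrically, with ratio at most $e^{-1/(4\sqrt K)}$.

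Put $s:=\lceil2/\varepsilon\rceil$ and $B:=4(s+b)$, and let $L\ge2B$ be a constant. By the inequalities of Chebyshev and Markov, with probability $1-O(1/L)-o(1)$ we have

- $N_I\ge\lambda_I/2$ whenever $\lambda_I>L$, and
- $N_I=0$ whenever $\lambda_I<1/L$.

Only boundedly many intervals remain. A Poisson variable with mean $\lambda$ lies in $\{1,\dots,B-1\}$ with a probability that is bounded away from 1 and is $O(\min(\lambda,1/\lambda))$. By the geometric decay, all the remaining $N_I$ avoid this set with probability at least $c_1-o(1)$, where $c_1>0$ does not depend on $L$. So for large $L$, with probability at least $c_1/2-o(1)$, every non-empty class satisfies
$$N_I\ge\max(B,\lambda_I/L).\tag{4}$$

Suppose that a class satisfies (4) and that some node has at least $N_I/2$ neighbours in it in the graph $H$. Count the tuples $(w,x_1,\dots,x_s)$ in which the $x_i$ are distinct $H$-neighbours of $w$ in this class. There are at least $(N_I/4)^s\ge(\lambda_I/4L)^s$ of them, whereas their expected number is $O(n(p\lambda_I)^s)$. By Markov's inequality, this happens for some $I$ with probability $O(L^snp^s\log n)=o(1)$.

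Hence, with probability bounded away from zero, (4) holds and every node has at least $N_I/2-1\ge b$ neighbours in $G$ in every non-empty class. All nodes then answer all tests identically. The initial colouring is therefore stable, and by (4) it is not discrete.

**Part 2.** Whp the maximum degree $\Delta$ of $H$ is at most $6np$. Let $c_t$ be the number of colours after $t$ rounds, so that $c_0\le\Delta+1$.

Call a colour class small if it has at most $\Delta+b$ nodes. Every node has at least $b$ neighbours in $G$ in each class that is not small. Let $U_t$ consist of the nodes in small classes together with their $H$-neighbours. Then $|U_t|\le(\Delta+b)(\Delta+1)c_t$.

A node outside $U_t$ is adjacent in $G$ to every node of every small class. So all nodes outside $U_t$ answer all tests of the next round identically. Therefore
$$c_{t+1}\le c_t+|U_t|\le(\Delta+b+1)^2c_t.$$
For large $n$, this gives $c_t\le(7np)^{2t+1}$. ∎
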